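\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\DeclareMathOperator{\Pf}{Pf}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bfseries Pfaffian Interpolations Between the Circular Ensembles:\\ Positivity and Limit Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study ensembles of charge one and charge two particles on the circle, with even total charge, whose weight is a Vandermonde determinant times the Pfaffian of a rotation invariant kernel $g$. Call $g$ positive if its Pfaffians of all orders are nonnegative. We show that $g$ is positive if its sine coefficients $\hat g(k)$ are nonnegative and nonincreasing, and only if $\hat g(k)/k$ is nonnegative and nonincreasing. The first statement comes from a Pfaffian extension of Ptolemy's inequality to any even number of points. Together they determine all limit laws of the traces in ensembles with positive kernels: these are given by the hypergeometric tau functions with content weights in $[0,1]$. The limiting covariance of the circular $\beta$-ensemble occurs exactly for $1\le\beta\le2$, and the law that has it is Gaussian only at the endpoints.
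\end{abstract}

{\bf MSC2020:} 60B20, 60G55, 15A15, 15B48, 82B23

{\bf Keywords:} circular ensembles, two-charge ensemble, Pfaffian positivity, Ptolemy's inequality, hypergeometric tau function
\vspace{1cm}

Several solvable interpolations between Dyson's circular orthogonal, unitary and symplectic ensembles (COE, CUE, CSE) are known. Among them are the Brownian crossovers of Pandey and Shukla \cite{PS} and the two-charge ensemble of Shum and Sinclair \cite{SS}. In each of these the weight of a configuration is a Vandermonde determinant times a Pfaffian. The algebra that solves them works for any kernel in the Pfaffian, but in general it produces a signed measure. To learn which interpolations of this kind exist, one has to decide when the Pfaffians are nonnegative.

For determinants of a translation invariant kernel on the line, this is the question answered by Schoenberg's theory of P\'olya frequency functions \cite{Sch51}. We take up the Pfaffian question on the circle. We prove a sufficient condition and a necessary condition on the Fourier coefficients of the kernel. The two differ by a factor $k$, and we do not obtain a criterion that decides every individual kernel. They are close enough, however, to settle what can happen to the global fluctuations as the number of particles grows. Theorem~\ref{thm:limits} lists all the limit laws in this class of ensembles.

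The list is infinite dimensional, and the Gaussian laws in it form a single curve from CUE to COE. For each $\beta\in(1,2)$ it contains exactly one law with the limiting covariance of the circular $\beta$-ensemble, and that law is not Gaussian. It is reached by adding a unitary term to the two-charge ensemble.

\section{The Model}

Throughout, $N=2n$ is even and $k$ denotes an element of $\Z+\frac12$. We write $\Pf[a_{ij}]_{i<j}$ for the Pfaffian of the antisymmetric matrix with entries $a_{ij}$ above the diagonal. The empty Pfaffian is $1$.

A {\em kernel} is a continuous function $g:(0,2\pi)\to\R$ such that $g(2\pi-\theta)=g(\theta)$ and $g(\theta)\sin(\theta/2)$ is integrable. It is {\em positive} if
\[
\Pf[g(\theta_j-\theta_i)]_{i<j}\ge0
\]
for every even $L$ and all $0\le\theta_1<\dots<\theta_L<2\pi$. Its {\em symbol} is
\[
\hat g(k)=\int_0^{2\pi}g(\theta)\sin k\theta\,d\theta .
\]
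The symbol is odd. Statements about its sign or monotonicity refer to $k>0$.

Fix a positive kernel $g$ and a fugacity $c\ge0$. Place $L$ particles of charge one at $\xi_j=e^{i\theta_j}$ and $M$ particles of charge two at $\zeta_j=e^{i\psi_j}$. Each list of angles is increasing in $[0,2\pi)$, and $L+2M=N$. Give this state the weight
\begin{equation}\label{eq:weight}
c^M\,\Pf[g(\theta_j-\theta_i)]_{i<j}\ \prod_{i<j}|\xi_i-\xi_j|\ \prod_{i,j}|\xi_i-\zeta_j|^2\ \prod_{i<j}|\zeta_i-\zeta_j|^4
\end{equation}
with respect to Lebesgue measure on the angles. Let $Z_N$ be the total weight, summed over $(L,M)$, and put
\[
\varphi(k)=\hat g(k)+2ck .
\]

\begin{prop}\label{prop:Z}
$Z_N=\prod_{0<k<n}2\pi\varphi(k)$.
\end{prop}

When $Z_N>0$ we call the normalized measure a {\em Pfaffian circular ensemble}. Positivity of $g$ at all orders is part of this definition. Both $g$ and $c$ may depend on $N$.

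The constant kernel $g=X^2$ has Pfaffian $X^L$ and symbol $2X^2/k$. With $c=0$ it gives COE, and with $c=1$ it gives the ensemble of \cite{SS}. The choice $g=0$, $c=1$ gives CSE with $n$ particles of charge two. For integers $m\ge1$, the kernel
\[
u_m(\theta)=\frac{1-\cos m\theta}{2\pi\sin(\theta/2)}=\frac1\pi\sum_{0<k<m}\sin k\theta
\]
has symbol $1$ for $0<k<m$ and $0$ for $k>m$. We will see that it is positive, and that $g=u_n$, $c=0$ gives CUE.

\section{Positive Kernels}

Our supply of positive kernels comes from one inequality. Write $p=(p^0,p')\in\R\times\R^d$ and $\ip pq=p^0q^0-p'\cdot q'$. The {\em future cone} is $\{p:p^0\ge|p'|\}$.

\begin{thm}\label{thm:ptolemy}
Let $s$ be even, let $x_1<\dots<x_s$ be real, and let $p_1,\dots,p_s$ lie in the future cone. Then
\[
\Pf\left[\frac{\ip{p_i}{p_j}}{x_j-x_i}\right]_{i<j}\ge0 .
\]
In particular, for any points $a_1,\dots,a_s$ of a Euclidean space,
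\begin{equation}\label{eq:ptolemy}
\Pf\left[\frac{|a_i-a_j|^2}{x_j-x_i}\right]_{i<j}\ge0 .
\end{equation}
\end{thm}

For $s=4$, optimizing (\ref{eq:ptolemy}) over the cross ratio of the $x_i$ gives Ptolemy's inequality
\[
|a_1-a_3||a_2-a_4|\le|a_1-a_2||a_3-a_4|+|a_1-a_4||a_2-a_3|.
\]

\begin{thm}\label{thm:symbol}\
\begin{itemize}
\item[(a)] Every nonnegative nonincreasing sequence on $k>0$ is the symbol of exactly one kernel, and that kernel is positive.
\item[(b)] If $g$ is a positive kernel, then $\hat g(k)/k$ is nonnegative and nonincreasing.
\end{itemize}
\end{thm}

Neither implication can be reversed. The kernel $\sin(\theta/2)+2\sin(3\theta/2)$ satisfies the conclusion of (b), but it is negative at $\pi$. On the other hand, $g(\theta)=\cosh a(\pi-\theta)$ is positive. Indeed, a Pfaffian of order at least four solves $F''=a^2F$ as a function of $\theta_2\in[\theta_1,\theta_3]$. At both endpoints it equals $\cosh a\pi$ times a smaller Pfaffian, so it is positive by induction and the maximum principle. The symbol of this kernel is a multiple of $k/(k^2+a^2)$, which is not monotone for large $a$. Letting $a\to\infty$ also shows that the power of $k$ in (b) cannot be lowered.

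The two-charge ensemble interpolates linearly: its $\varphi$ is the sum of those of COE and CSE. The condition in (a) is exactly what permits linear interpolation with the unitary kernels $u_m$.

\begin{thm}\label{thm:cone}
Let $g$ be a kernel. Then $g+tu_m$ is positive for all $t\ge0$ and all $m\ge1$ if and only if $\hat g$ is nonnegative and nonincreasing. These kernels therefore form the largest convex cone of positive kernels that contains every $u_m$.
\end{thm}

In particular $g=X^2+Yu_n$ is positive for $X,Y\ge0$. This extends the two-charge ensemble to a family that contains all three of Dyson's ensembles, with
\begin{equation}\label{eq:three}
Z_N=\prod_{0<k<n}2\pi\left(\frac{2X^2}{k}+Y+2ck\right).
\end{equation}

\section{Global Statistics}

The {\em traces} of a state are the Fourier coefficients of its charge,
\[
T_m=\sum_j\xi_j^m+2\sum_j\zeta_j^m,\qquad m\in\Z .
\]
Already at finite $N$, their variances are extremal at classical ensembles.

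\begin{thm}\label{thm:extremal}
In every Pfaffian circular ensemble, for $1\le m\le n$,
\[
m\ \le\ E|T_m|^2=m+\sum_{n-m<k<n}\frac{\varphi(k+m)}{\varphi(k)}\ \le\ 2m+\sum_{n-m<k<n}\frac mk .
\]
The lower bound is attained by CUE and the upper bound by CSE.
\end{thm}

For a sequence $r=(r_j)_{j\in\Z}$ and a partition $\mu$, let
\[
r(\mu)=\prod_{(i,j)\in\mu}r_{j-i}
\]
be the product over the cells of its Young diagram. For a finitely supported complex sequence $t=(t_1,t_2,\dots)$, let $s_\mu(t)$ be the Schur function evaluated with $m$th power sum $mt_m$. Convergence in law of $(T_m)_{m\ge1}$ refers to finite dimensional distributions.

\begin{thm}\label{thm:limits}
For each $r\in[0,1]^{\Z}$ there is a unique law $\mathcal L_r$ of a random complex sequence $(\mathcal T_m)_{m\ge1}$ such that, for all finitely supported $t$,
\begin{equation}\label{eq:tau}
E\exp\Big(2\,\mathrm{Re}\sum_{m\ge1}t_m\mathcal T_m\Big)
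=\exp\Big(\sum_{m\ge1}m|t_m|^2\Big)\sum_\mu r(\mu)\,|s_\mu(t)|^2 .
\end{equation}
\begin{itemize}
\item[(a)] Every sequence of Pfaffian circular ensembles with $N\to\infty$ has a subsequence along which the traces converge, in law and in all moments, to some $\mathcal L_r$.
\item[(b)] Every $\mathcal L_r$ is the limit of such a sequence, and one may take $c=0$.
\item[(c)] $\mathcal L_r$ is Gaussian if and only if $r_0=0$ or $r$ is constant. The $\mathcal T_m$ are then independent, with $E|\mathcal T_m|^2=m(1+r_0^m)$.
\end{itemize}
\end{thm}

The parameter $r_j$ is the limit of $\varphi(n+j+\frac12)/\varphi(n+j-\frac12)$. Thus CUE has $r_0=0$, while COE and CSE both have $r\equiv1$. The sum over $\mu$ in (\ref{eq:tau}) is the hypergeometric tau function of Orlov and Scherbin \cite{OS}.

In the circular $\beta$-ensemble the traces converge to independent complex Gaussians with variances $2m/\beta$ \cite{JM}. It is remarked in \cite{SS} that Pfaffian structure appears to be missing away from the classical values of $\beta$. Within our class, the obstruction persists even if one asks only for the same limit law. There is no obstruction for $1\le\beta\le2$ if one asks only for the same covariance.

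\begin{cor}\label{cor:beta}
There is a sequence of Pfaffian circular ensembles with $N\to\infty$ and $E|T_m|^2\to2m/\beta$ for all $m\ge1$ if and only if $1\le\beta\le2$. Along any such sequence the traces converge to $\mathcal L_r$, where $r_0=2/\beta-1$ and $r_j=1$ for $j\ne0$. This law is Gaussian only for $\beta=1$ and $\beta=2$.
\end{cor}

CSE appears here as $\beta=1$ because its particles are counted twice. In the family (\ref{eq:three}) with $X=Nx$, $Y=Ny$ and $c=1$, we have $r_j=1$ for $j\neq0$ and
\[
r_0=\frac{1+4x^2}{1+4x^2+y}.
\]
So this family already realizes every $\beta\in[1,2)$.

\section{Local Statistics}

Theorem~\ref{thm:symbol} also produces point processes on the line, with a monotone function as their parameter.

\begin{thm}\label{thm:local}
Let $\Phi:(0,\infty)\to[0,\infty)$ be nonincreasing, with $\Phi(1)>0$ and $\int_1^\infty\Phi<\infty$. Take $c=0$ and $\hat g(k)=\Phi(k/n)$. As $N\to\infty$, the points $N\theta_j/2\pi$, extended with period $N$, converge to a stationary point process on $\R$. Its correlation functions are
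\begin{equation}\label{eq:corr}
R_\ell(x_1,\dots,x_\ell)=\Pf\left[\begin{pmatrix}D(x_j-x_i)&S(x_j-x_i)\\-S(x_j-x_i)&-I(x_j-x_i)\end{pmatrix}\right]_{i,j=1}^\ell,
\end{equation}
where
\[
S(x)=\frac{\sin\pi x}{\pi x},\qquad D(x)=\int_0^1\frac{\sin\pi xt}{\Phi(t)}\,dt,\qquad I(x)=\int_1^\infty\Phi(t)\sin\pi xt\,dt .
\]
\end{thm}

The form of (\ref{eq:corr}) is standard. What Theorem~\ref{thm:symbol} adds is that it defines a probability measure for every such $\Phi$. In particular, a Pfaffian process can share both the repulsion exponent and the leading number variance of the bulk $\beta$-ensemble.

\begin{cor}\label{cor:local}
For each $1<\beta<2$ there is a stationary Pfaffian point process on $\R$ of density one with the following two properties. For some $C>0$, $R_2(0,x)\sim C|x|^\beta$ as $x\to0$. The number of points in $[0,\Lambda]$ has variance $\frac{2}{\beta\pi^2}\log\Lambda+O(1)$ as $\Lambda\to\infty$.
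\end{cor}

\section{Acknowledgments}

The two-charge gas with fixed populations is due to Forrester \cite{F84}. The version with a fugacity was studied on the line by Rider, Sinclair and Xu \cite{RSX} and on the circle in \cite{SS}. Other solvable interpolations appear in \cite{PS,FR,FS}, and the hyperbolic cosine above is a circular form of the exponential kernel in \cite{FR}. The algebra of these models goes back to de Bruijn \cite{dB}, and Proposition~\ref{prop:Z} is a routine instance of it.

For points in a plane, (\ref{eq:ptolemy}) follows from a Pfaffian factorization of Okada \cite{Ok}. The matrix in Theorem~\ref{thm:ptolemy}, and the vector valued rational function used in its proof, are familiar from the scattering equations \cite{CHY}. The passage from Fourier coefficients to squared distances is Schoenberg's \cite{Sch38}. Recently Johnson \cite{Jo} proved Pfaffian positivity for a class of convex kernels by a combinatorial argument, and Ding and Kim \cite{DK} expressed Pfaffian positivity through almost principal minors.

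Computing moments of traces from characters is the method of Diaconis and Shahshahani \cite{DS}, used here with the rational characters of \cite{Ko}. Non-Gaussian limits for linear statistics of certain determinantal processes were found by Johansson and Lambert \cite{JL}.

\section{Proofs}

\subsection{The Proof of Theorem~\ref{thm:ptolemy}}

Let $G_{ij}=\ip{p_i}{p_j}/(x_j-x_i)$ for $i\ne j$, and $G_{ii}=0$. For $h\in\R^s$ put
\[
\Pi(t)=\prod_i(t-x_i),\qquad W(t)=\Pi(t)\sum_i\frac{h_ip_i}{t-x_i}.
\]
The components of $W$ are polynomials of degree at most $s-1$. Expanding the cross terms in partial fractions gives
\begin{equation}\label{eq:W}
\frac{\ip{W(t)}{W(t)}}{\Pi(t)^2}=\sum_i\frac{h_i^2\ip{p_i}{p_i}}{(t-x_i)^2}-2\sum_i\frac{h_i(Gh)_i}{t-x_i}.
\end{equation}

By continuity we may assume that the $p_i$ lie in the interior of the cone, so that all $\ip{p_i}{p_j}>0$. We prove $\Pf G>0$ by induction on $s$. The case $s=2$ is clear.

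Suppose $s\ge4$ and $\Pf G=0$. The rank of $G$ is even, so $\dim\ker G\ge2$. By induction, all principal submatrices of order $s-2$ are invertible. Hence a vector in $\ker G$ with two zero coordinates is zero. Any two coordinates thus map $\ker G$ bijectively onto $\R^2$, and we can choose $h\in\ker G$ with no zero coordinate. By (\ref{eq:W}), for real $t$,
\[
W^0(t)^2\ \ge\ \ip{W(t)}{W(t)}=\sum_ih_i^2\ip{p_i}{p_i}\prod_{j\ne i}(t-x_j)^2 .
\]
The right side is strictly positive on $\R$ and has degree $2s-2$. So $W^0$ is a real polynomial of odd degree $s-1$ with no real zero, which is impossible.

Thus $\Pf G$ never vanishes on the connected set of admissible $(x,p)$. It is positive when the gaps $x_{2i}-x_{2i-1}$ are small and the other gaps are fixed, since $G_{12}G_{34}\cdots G_{s-1,s}$ then dominates. So it is positive everywhere.

For (\ref{eq:ptolemy}), take $p_i=2^{-1/2}(1+|a_i|^2,\,2a_i,\,1-|a_i|^2)$. These vectors lie in the future cone, and $\ip{p_i}{p_j}=|a_i-a_j|^2$. \qed

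\subsection{The Proof of Theorem~\ref{thm:symbol}}

For a kernel $g$ put $K(\theta)=g(\theta)\sin(\theta/2)$, an even integrable function on the circle. Then
\begin{equation}\label{eq:K}
\hat g(\tfrac12)=\int_0^{2\pi}K(\theta)\,d\theta,\qquad
\hat g(m+\tfrac12)-\hat g(m-\tfrac12)=2\int_0^{2\pi}K(\theta)\cos m\theta\,d\theta .
\end{equation}
So the symbol determines the kernel.

Given a nonnegative nonincreasing sequence $\phi$, put $d_m=\phi(m-\frac12)-\phi(m+\frac12)$ for $m\geq1$. Then $d_m\ge0$ and $\sum d_m\le\phi(\frac12)$. By (\ref{eq:K}), $\phi$ is the symbol of the kernel with
\[
2\pi K(\theta)=\phi(\tfrac12)-\sum_{m\ge1}d_m\cos m\theta .
\]
To prove positivity we may truncate this sum and pass to the limit. Then $2\pi K(\theta'-\theta)=\ip{p(\theta)}{p(\theta')}$, where
\[
p(\theta)=\Big(\sqrt{\phi(\tfrac12)},\ \big(\sqrt{d_m}\cos m\theta,\ \sqrt{d_m}\sin m\theta\big)_m\Big)
\]
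lies in the future cone. After a small translation all the angles lie in $(0,2\pi)$. The map $x=-\cot(\theta/2)$ is increasing there, and
\begin{equation}\label{eq:cayley}
\sin\frac{\theta_j-\theta_i}2=\sin\frac{\theta_i}2\,\sin\frac{\theta_j}2\,(x_j-x_i).
\end{equation}
Hence $\Pf[g(\theta_j-\theta_i)]_{i<j}$ is a positive multiple of a Pfaffian in Theorem~\ref{thm:ptolemy}. This proves (a).

For (b) we need a lemma. Its proof uses the operation behind the two-charge ensemble: adding weight to adjacent pairs preserves positivity.

\begin{lemma}\label{lem:zero}
Let $g$ be a positive kernel. Let $h$ be a finite real combination of the functions $\cos kx$, with $h(0)>0$. Put
\[
P(x)=\int_0^x\int_x^{2\pi}g(z-y)\,h(y)h(z)\,dz\,dy .
\]
Then $P(x)\le0$ at some zero $x\in(0,2\pi)$ of $h$.
\end{lemma}

\begin{proof}
The integral converges absolutely, because $|g(\theta)|\min(\theta,2\pi-\theta)$ is integrable. Since $h(2\pi)=-h(0)$, the sign changes $y_1<\dots<y_{s-1}$ of $h$ cut $(0,2\pi)$ into an even number of intervals $J_1,\dots,J_s$. Define an antisymmetric matrix by
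\[
G_{ij}=\int_{J_i}\int_{J_j}g(z-y)\,|h(y)h(z)|\,dz\,dy,\qquad i<j.
\]
Its principal Pfaffians are integrals of Pfaffians of $g$ against positive measures, so they are nonnegative. With $\epsilon_i=(-1)^{i-1}$ we have
\[
P(y_l)=\sum_{i\le l<j}G_{ij}\epsilon_i\epsilon_j .
\]

Suppose that $P(y_l)>0$ for all $l$. Let $H$ be the antisymmetric matrix obtained from $G$ by adding $P(y_l)$ to the entry $(l,l+1)$, for each $l$. Then $\sum_{i\le l<j}H_{ij}\epsilon_i\epsilon_j=0$ for $0\le l\le s$. The difference of these sums for $l$ and $l-1$ is $\epsilon_l(H\epsilon)_l$. Hence $H\epsilon=0$ and $\Pf H=0$.

On the other hand, deleting an adjacent pair from a perfect matching does not change its sign. So $\Pf H$ is a polynomial in the $P(y_l)$ whose nonzero coefficients are principal Pfaffians of $G$. This gives $\Pf H\ge P(y_1)P(y_3)\cdots P(y_{s-1})>0$, a contradiction.
\end{proof}

If $g$ is bounded, its symmetry and the relation $h(x+2\pi)=-h(x)$ give
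\[
P'(x)=h(x)\int_0^{2\pi}g(\theta)h(x+\theta)\,d\theta,
\qquad
\int_0^{2\pi}g(\theta)\cos k(x+\theta)\,d\theta=-\hat g(k)\sin kx .
\]
The two formulas for $P$ below follow by integrating from $P(0)=0$. They do not use positivity, so they extend to unbounded kernels by truncation and dominated convergence.

For $h=\cos kx$ we get $P(x)=-\hat g(k)\sin^2(kx)/2k$. The lemma gives $\hat g(k)\ge0$.

Now let $0<k_1<k_2$ and $F_i=\hat g(k_i)/k_i$, and suppose that $F_2>F_1$. Choose $b$ with $F_1/F_2<b<1$, and take $h=\cos k_1x-b\cos k_2x$. Put
\[
\delta=\frac{F_2-F_1}{k_2^2-k_1^2},\qquad A=F_1+k_2^2\delta=F_2+k_1^2\delta,\qquad B=k_1k_2\delta .
\]
Then $Ak_1-Bk_2=\hat g(k_1)$ and $Ak_2-Bk_1=\hat g(k_2)$. With $\sigma_i=\sin k_ix$, we obtain
\begin{align*}
2P(x)&=-F_1\sigma_1^2-b^2F_2\sigma_2^2+2bA(1-\cos k_1x\cos k_2x)-2bB\sigma_1\sigma_2\\
&\ge(bA-F_1)\sigma_1^2-2bB\sigma_1\sigma_2+b(A-bF_2)\sigma_2^2 .
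\end{align*}
The inequality uses $A>0$ and $2(1-\cos k_1x\cos k_2x)\ge\sigma_1^2+\sigma_2^2$.

The last quadratic form is positive definite. Its first coefficient is positive because $bA>bF_2>F_1$. Since $B^2=(A-F_1)(A-F_2)$, its determinant is
\[
bA(1-b)(bF_2-F_1)>0 .
\]
If $\sigma_1=\sigma_2=0$, then $|h(x)|\ge1-b$. So $P>0$ at every zero of $h$, contrary to the lemma. This proves (b). \qed

\subsection{The Proof of Theorem~\ref{thm:cone}}

Sufficiency follows from Theorem~\ref{thm:symbol}(a). Suppose conversely that all $g+tu_m$ are positive. Taking $t=0$ gives $\hat g\ge0$. By (\ref{eq:K}), it remains to show that $\int K(\theta)\cos m\theta\,d\theta\le0$ for $m\ge1$.

{\em Step 1.} Fix an even $s$, angles $0<\theta_1<\dots<\theta_s<2\pi$, and points $a_1,\dots,a_s$ on the unit circle $\T$. With $x_j=-\cot(\theta_j/2)$, define antisymmetric matrices by
\[
G_{ij}=\frac{K(\theta_j-\theta_i)}{x_j-x_i},\qquad U_{ij}=\frac{|a_i-a_j|^2}{x_j-x_i},\qquad i\ne j .
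\]
Moving each $\theta_j$ by at most $2\pi/m$ makes $e^{im\theta_j}=a_j$. Letting $m\to\infty$ and using (\ref{eq:cayley}), we find that
\begin{equation}\label{eq:pencil}
\Pf(U+\varepsilon G)\ge0\qquad\text{for all }\varepsilon>0 .
\end{equation}

{\em Step 2.} We choose the $a_j$ so that $U$ is singular. Let $w$ be a complex polynomial of degree $s/2-1$ with all its zeros in the open upper half plane. A star denotes conjugation of coefficients. With $\Pi(t)=\prod_j(t-x_j)$, set
\[
a_j=\frac{w(x_j)}{w^*(x_j)},\qquad f_j=\frac{|w(x_j)|^2}{\Pi'(x_j)} .
\]
We claim that $\ker U$ is spanned by $(f_j)$ and $(x_jf_j)$.

Apply (\ref{eq:W}) to $p_j=(1,a_j)\in\R\times\C$, for which $\ip{p_i}{p_j}=|a_i-a_j|^2/2$. Write $W=(A,B)$. These are the polynomials of degree less than $s$ with $A(x_j)=h_j\Pi'(x_j)$ and $B(x_j)=a_jA(x_j)$. If $h$ has no zero coordinate, then (\ref{eq:W}) says that $Uh=0$ if and only if $A^2=BB^*$.

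For $h=f$ we have $(A,B)=(ww^*,w^2)$. For $h_j=(x_j-y)f_j$, with $y$ real and distinct from the $x_j$, both polynomials are multiplied by $t-y$. So these two vectors lie in $\ker U$.

Since $f$ has no zero coordinate, $\ker U$ is spanned by vectors $h$ with no zero coordinate. Take such an $h$. The polynomial $Bw^*-Aw$ vanishes at every $x_j$, so it equals $\Pi C$ with $\deg C\le s/2-2$. Substituting into $A^2ww^*=BB^*ww^*$ gives
\[
A\,(wC^*+w^*C)+\Pi\,CC^*=0 .
\]
As $A(x_j)\ne0$, the polynomial $wC^*+w^*C$ vanishes at $s$ points. Its degree is at most $s-3$, so it is zero, and then $C=0$. Thus $Bw^*=Aw$. Since $w$ and $w^*$ are coprime and $A$ is real, $ww^*$ divides $A$. The quotient has degree at most one, which proves the claim.

{\em Step 3.} Let $V$ be the antisymmetric matrix with $V_{ij}=\partial\Pf U/\partial U_{ij}$ for $i<j$. Row expansion of the Pfaffian gives $UV=0$. Also $V\ne0$, because $U$ has rank $s-2$. Therefore $V_{ij}=\gamma f_if_j(x_j-x_i)$ for some $\gamma\ne0$.

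The entry $V_{12}$ is a principal Pfaffian of $U$, so it is nonnegative by (\ref{eq:ptolemy}). Since $f_1f_2<0$, we have $\gamma<0$. Differentiating (\ref{eq:pencil}) at $\varepsilon=0$, where the Pfaffian vanishes, now gives
\begin{equation}\label{eq:neg}
\sum_{i<j}f_if_jK(\theta_j-\theta_i)\le0 .
\end{equation}

{\em Step 4.} We extend (\ref{eq:neg}) to any $s_0\ge2$ distinct angles and any real $f$ with $\sum f_j=0$. Let $\Pi_0$ be the monic polynomial whose zeros are the corresponding $x_j$. The vectors $f$ with sum zero correspond bijectively to real polynomials $Q$ of degree at most $s_0-2$, through $f_j=Q(x_j)/\Pi_0'(x_j)$. By continuity we may assume that $Q$ has degree exactly $s_0-2$ and simple zeros, none of them among the $x_j$.

Let $R$ be the monic polynomial whose zeros are the real zeros of $Q$. Adjoin these zeros to the $x_j$, so that now $\Pi=\Pi_0R$ and $s=\deg\Pi$. The polynomial $QR$ has degree $s-2$ and does not change sign. So $s$ is even, and $\pm QR=ww^*$ for some $w$ with zeros in the closed upper half plane.

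Apply (\ref{eq:neg}) to $w(t-i\eta)$ and let $\eta\downarrow0$. The weights tend to $\pm f_j$, with one common sign, at the old points, and to zero at the new points. This proves the extension.

Finally, take independent uniform angles $\theta_1,\dots,\theta_{s_0}$ and
\[
f_j=\cos m\theta_j-\frac1{s_0}\sum_l\cos m\theta_l .
\]
By (\ref{eq:neg}) and exchangeability, $E[f_1f_2K(\theta_2-\theta_1)]\le0$. By dominated convergence this tends to $\frac1{4\pi}\int_0^{2\pi}K(\theta)\cos m\theta\,d\theta$ as $s_0\to\infty$. \qed

\subsection{The Proofs of Proposition~\ref{prop:Z} and Theorem~\ref{thm:extremal}}

For $\kappa\in(\Z+\frac12)^N$ let $a_\kappa(\alpha)=\det[e^{i\kappa_j\alpha_l}]_{j,l=1}^N$. Put $\rho=(n-\frac12,\dots,-n+\frac12)$ and $\chi_\kappa=a_\kappa/a_\rho$. This is a symmetric Laurent polynomial in the $e^{i\alpha_l}$. For strictly decreasing $\kappa$ these are the irreducible characters of $U(N)$. We evaluate $\chi_\kappa$ on a state by listing each charge two particle twice.

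\begin{lemma}\label{lem:char}
The integral of $\chi_\kappa$ against the weight (\ref{eq:weight}), summed over $(L,M)$, equals
\[
\Pf\big[2\pi\varphi(\kappa_i)\,\mathbf 1_{\kappa_i+\kappa_j=0}\big]_{i<j}.
\]
\end{lemma}

\begin{proof}
Let $v(\alpha)=(e^{i\kappa_j\alpha})_{j=1}^N$. We have
\[
a_\rho(\alpha)=(-i)^{n(2n-1)}\prod_{j<l}2\sin\frac{\alpha_l-\alpha_j}2,
\qquad (-i)^{n(2n-1)}=(-i)^n .
\]
Passing to the confluent limit, $\chi_\kappa$ times the three products in (\ref{eq:weight}) equals
\[
i^n\det\big[v(\theta_1),\dots,v(\theta_L),v(\psi_1),v'(\psi_1),\dots,v(\psi_M),v'(\psi_M)\big].
\]
Consider the two-forms
\[
\omega_1=\iint_{\theta<\theta'}g(\theta'-\theta)\,v(\theta)\wedge v(\theta')\,d\theta\,d\theta',\qquad
\omega_2=c\int_0^{2\pi}v(\psi)\wedge v'(\psi)\,d\psi .
\]
The first integral converges absolutely, because $v(\theta)\wedge v(\theta')=O(\sin\frac{\theta'-\theta}2)$. Sorting the variables in $\omega_1^{L/2}/(L/2)!$ produces the Pfaffian of $g$. So the required integral is $i^n$ times the top coefficient of $\exp(\omega_1+\omega_2)$. That coefficient is the Pfaffian of the matrix of $\omega_1+\omega_2$.

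By rotation invariance, the $(j,l)$ entry of this matrix vanishes unless $\kappa_j+\kappa_l=0$. In that case it is $-2\pi i\,\hat g(\kappa_j)-4\pi ic\kappa_j=-2\pi i\,\varphi(\kappa_j)$.
\end{proof}

Taking $\kappa=\rho$ proves Proposition~\ref{prop:Z}. For strictly decreasing $\kappa$, the lemma shows that $E\chi_\kappa=0$ unless the set of entries of $\kappa$ is symmetric about zero. In that case
\begin{equation}\label{eq:char}
E\chi_\kappa=\prod_{j=1}^n\frac{\varphi(\kappa_j)}{\varphi(\rho_j)} .
\end{equation}
For $g=u_n$ and $c=0$, every nontrivial character has mean zero. This identifies that ensemble as CUE.

Multiplication by a trace shifts one exponent:
\begin{equation}\label{eq:shift}
T_m\chi_\kappa=\sum_{j=1}^N\chi_{\kappa+me_j}.
\end{equation}
Hence $|T_m|^2=\sum_{j,l}\chi_{\rho+me_j-me_l}$. Let $1\le m\le n$. The terms with $j=l$ contribute $N$. The $N-m$ terms with $\rho_l=\rho_j+m$ transpose two entries of $\rho$, and each contributes $-1$.

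Any other term with nonzero mean has distinct exponents that form a symmetric set different from $\rho$. It therefore contains an exponent above $n$ together with its negative. This forces $\rho_j=k$ and $\rho_l=-k$ with $k+m>n$. By the lemma, the mean of this term is $\varphi(k+m)/\varphi(k)$.

This proves the formula in Theorem~\ref{thm:extremal}. By Theorem~\ref{thm:symbol}(b), each ratio lies between $0$ and $(k+m)/k$. These are its values for CUE and CSE respectively. \qed

\subsection{The Proofs of Theorem~\ref{thm:limits} and Corollary~\ref{cor:beta}}

We use standard facts about symmetric functions from \cite[Chapter I]{Mac}. For $j>-n$ put
\[
r^{(N)}_j=\frac{\varphi(n+j+\frac12)}{\varphi(n+j-\frac12)},
\]
with $0/0=0$. By Theorem~\ref{thm:symbol}(b), once $\varphi$ vanishes it stays zero, and
\begin{equation}\label{eq:rbound}
0\le r_j^{(N)}\le\frac{n+j+\frac12}{n+j-\frac12}.
\end{equation}
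For partitions $\mu,\nu$ with at most $n$ parts, write $\chi_{\mu,\nu}=\chi_\kappa$, where
\[
\kappa=\rho+(\mu_1,\dots,\mu_n,-\nu_n,\dots,-\nu_1).
\]
Telescoping along the rows of $\mu$ turns (\ref{eq:char}) into
\begin{equation}\label{eq:content}
E\chi_{\mu,\nu}=\mathbf 1_{\mu=\nu}\ r^{(N)}(\mu).
\end{equation}

Identify $\chi_{\mu,\nu}$ with $s_\mu\otimes s_\nu$. Let $\mathsf p_m$ denote multiplication by the $m$th power sum, and let $\mathsf p_m^\perp$ be its adjoint. Suppose $m\ge1$ and $|\mu|+|\nu|+m\le n$. A nonzero term of (\ref{eq:shift}) moves one exponent to a vacant position on the same side of zero. It either adds a border strip of size $m$ to $\mu$ or removes one from $\nu$. Its sign is $-1$ to the number of exponents passed. By the Murnaghan--Nakayama rule, $T_m$ and $T_{-m}$ therefore act as
\[
\mathsf p_m\otimes1+1\otimes\mathsf p_m^\perp
\qquad\text{and}\qquad
\mathsf p_m^\perp\otimes1+1\otimes\mathsf p_m .
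\]
These rules compute any fixed polynomial in the traces once $N$ is large enough.

Let $Y=\sum_m(t_mT_m+\bar t_mT_{-m})$. We have $[\mathsf p_m^\perp,\mathsf p_l]=m\delta_{ml}$ and $\mathsf p_m^\perp1=0$. By the Cauchy identity, the formal power series $e^{zY}$ is therefore represented by
\[
\exp\Big(z^2\sum_mm|t_m|^2\Big)\sum_{\mu,\nu}s_\mu(zt)\,s_\nu(z\bar t)\ s_\mu\otimes s_\nu .
\]
Each power of $z$ involves only finitely many partitions.

Suppose that $r^{(N)}_j\to r_j\in[0,1]$ for every $j$. By (\ref{eq:content}), $E[Y^d]/d!$ converges to the coefficient of $z^d$ in
\[
\exp\Big(z^2\sum_mm|t_m|^2\Big)\sum_\mu r(\mu)\,s_\mu(zt)\,s_\mu(z\bar t).
\]
By the Cauchy--Schwarz inequality and the Cauchy identity, the sum of the absolute values of the terms indexed by $\mu$ is at most $\exp(|z|^2\sum m|t_m|^2)$. So this function of $z$ is entire, and the limiting moments determine a unique law. By the method of moments and the Cram\'er--Wold device, the traces converge in law and in moments to a law satisfying (\ref{eq:tau}). That formula determines the law.

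Part (a) now follows from (\ref{eq:rbound}) and a diagonal argument.

Given any $r\in[0,1]^\Z$, take $c=0$, $\varphi(\frac12)=1$ and $r_j^{(N)}=\max(r_j,1/N)$ for $j>-n$. Then $\varphi$ is positive and nonincreasing, so it defines an ensemble by Theorem~\ref{thm:symbol}(a). This proves (b), and with it the existence of $\mathcal L_r$.

For (c), suppose that $\mathcal L_r$ is Gaussian. By rotation invariance it is centered, and its only nonzero covariances are the $E|\mathcal T_m|^2$. So for some real numbers $q_m$,
\[
\sum_\mu r(\mu)s_\mu(t)s_\mu(\bar t)=\exp\Big(\sum_mmq_mt_m\bar t_m\Big)=\sum_\mu s_\mu(q_1t_1,q_2t_2,\dots)\,s_\mu(\bar t).
\]
Comparing coefficients gives $r(\mu)s_\mu(t)=s_\mu(q_1t_1,q_2t_2,\dots)$. Thus $s_\mu\mapsto r(\mu)s_\mu$ is a ring homomorphism.

Apply it to Pieri's rule $s_{(1)}s_\mu=\sum s_{\mu^+}$, where $\mu^+$ runs over the partitions obtained by adding one cell. We get $r(\mu^+)=r_0\,r(\mu)$, and so $r(\mu)=r_0^{|\mu|}$. If $r_0>0$, single rows and single columns show that $r$ is constant.

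Conversely, if $r_0=0$ or $r$ is constant, then $r(\mu)=r_0^{|\mu|}$. The right side of (\ref{eq:tau}) is then $\exp\sum_mm(1+r_0^m)|t_m|^2$. This completes the proof of Theorem~\ref{thm:limits}.

For the corollary, pass to the limit in Theorem~\ref{thm:extremal}:
\[
E|\mathcal T_m|^2=m+\sum_{j=1-m}^{0}r_jr_{j+1}\cdots r_{j+m-1}.
\]
Suppose this equals $2m/\beta$ for all $m$. The case $m=1$ gives $r_0=2/\beta-1$, so $1\le\beta\le2$. Each of the $m$ products contains the factor $r_0$ and so is at most $r_0$. Hence all of them equal $r_0$. If $r_0>0$, this forces $r_j=1$ for $j\ne0$. If $r_0=0$, the other $r_j$ do not affect the law.

So all subsequential limits coincide with the stated law. That law has the required variances, and it is attained by (b). The last assertion follows from (c). \qed

\subsection{The Proofs of Theorem~\ref{thm:local} and Corollary~\ref{cor:local}}

By Theorem~\ref{thm:symbol}(a), the kernel $g(\theta)=\frac1\pi\sum_{k>0}\Phi(k/n)\sin k\theta$ is positive. The series converges absolutely and extends $g$ to a bounded odd function on $\R$.

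We use the following theorem of Rains \cite{Ra}. Consider $N$ points with density proportional to $\det[f_j(x_l)]\Pf[\epsilon(x_j,x_l)]$, where $\epsilon$ is antisymmetric. Put $(\epsilon f)(x)=\int\epsilon(x,y)f(y)\,dy$, and suppose that $\mathsf M_{jl}=\int f_j\,(\epsilon f_l)$ is invertible. Then the correlation functions are the Pfaffians formed from the matrix kernel
\[
\sum_{j,l}(\mathsf M^{-1})_{lj}
\begin{pmatrix}f_j(x)f_l(y)&f_j(x)\,\epsilon f_l(y)\\ \epsilon f_j(x)\,f_l(y)&\epsilon f_j(x)\,\epsilon f_l(y)\end{pmatrix}
-\begin{pmatrix}0&0\\0&\epsilon(x,y)\end{pmatrix}.
\]

In our case $\epsilon(x,y)=g(y-x)$ and $f_k(x)=e^{ikx}$ for $|k|<n$. Then $\epsilon f_k=i\hat g(k)f_k$ and $\mathsf M_{kl}=2\pi i\,\hat g(l)\mathbf 1_{k+l=0}$. So the correlation functions have the form (\ref{eq:corr}), with $S$, $D$ and $I$ replaced by
\[
\frac1\pi\sum_{0<k<n}\cos k\theta,\qquad
\frac1\pi\sum_{0<k<n}\frac{\sin k\theta}{\Phi(k/n)},\qquad
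\frac1\pi\sum_{k>n}\Phi(k/n)\sin k\theta .
\]
Set $\theta=\pi x/n$ and multiply by $\pi/n$. These become Riemann sums for $S$, $D$ and $I$. Since $\Phi$ is monotone, with $\Phi(1)>0$, and is integrable at infinity, the sums are uniformly bounded and converge locally uniformly.

By Hadamard's inequality the rescaled correlation functions are at most $(C\ell)^{\ell/2}$, uniformly in $N$. Their convergence therefore implies convergence of the point processes. This proves Theorem~\ref{thm:local}.

For the corollary, let $\lambda=2/\beta-1\in(0,1)$. Take $\Phi(t)=t^{-\beta}$ for $t\le1$ and $\Phi(t)=\lambda t^{-\beta}$ for $t>1$. We have
\[
R_2(0,x)=1-S(x)^2+D(x)I(x).
\]
As $x\downarrow0$,
\[
1-S(x)^2=O(x^2),\qquad D(x)\sim\frac{\pi x}{\beta+2},\qquad I(x)\sim\lambda(\pi x)^{\beta-1}\int_0^\infty\frac{\sin u}{u^\beta}\,du .
\]
The last integral is positive, which gives the first property.

The functions $S$, $D$ and $I$ are square integrable. Hence the Fourier transform $\Sigma(y)$ of $\delta_0-S^2+DI$, taken against $e^{-2\pi ixy}$, is bounded. For $|y|<\frac12$ it equals
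\[
\Sigma(y)=|y|+\frac12\int_{1-2|y|}^1\frac{\Phi(t+2|y|)}{\Phi(t)}\,dt=\frac{2|y|}\beta+O(y^2).
\]
The variance of the number of points in $[0,\Lambda]$ is therefore
\[
\int_\R\Sigma(y)\,\frac{\sin^2\pi\Lambda y}{\pi^2y^2}\,dy=\frac2{\beta\pi^2}\log\Lambda+O(1).
\]
This is the second property. \qed

\end{document}
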